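# Trading time for tolerance in interval generalized linear fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

How far may the data of a generalized linear fractional program move before its optimal value leaves a prescribed interval? The question is NP-hard once equations or free variables are allowed. Suppose there are at most $k$ of each, the coefficients vary independently, and the denominators stay non-negative. For every integer $K\ge 1$ we approximate the maximal tolerance within the factor $K$, up to an arbitrarily small additive error, in randomized time $2^{O(k/K)}$ times a polynomial. The factor $O(k/\log k)$ is thus reached in polynomial time. Under the randomized Exponential Time Hypothesis, neither the order of the exponent nor the order of this factor can be improved, even for linear programs. The method is a random walk on extreme instances, and it also encloses the range of optimal values.

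## 1 Introduction

Two basic questions are asked about an optimization problem with interval data: what is the range of its optimal values, and how wide may the intervals be if this range is prescribed? Hladík [6] treated both for generalized linear fractional programs with inequality constraints and non-negative variables. In that form the optimal value is monotone in the data, so a few extreme instances decide everything.

Equations and free variables destroy the monotonicity. Both questions then become NP-hard already for linear programs, and the exact formulas inspect $2^k$ extreme instances, where $k$ is the number of equations or of free variables [2, 7, 10]. Several heuristics and convex relaxations are available [8, 9, 17], but we know of no published worst-case guarantee for general interval radii.

Guarantees exist in two neighbouring settings. Freund and Vera [3] estimate the normwise distance to infeasibility. For a square matrix of order $n$, Rump [14] estimates the componentwise distance to singularity within a factor $O(n)$, and Zhang [18] obtained the sharp constant in this estimate. With repeated parameters, the corresponding problem admits no useful approximation unless P = NP [4].

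In this paper, we determine the price of a guarantee. If some instance violates a bound on the optimal value, we find a violating instance in the $K$ times wider intervals by solving $2^{O(k/K)}$ times polynomially many linear systems. Section 2 gives the algorithm, and Section 3 applies it to the range of optimal values. Section 4 applies it to tolerances and proves that the exponent $k/K$ is optimal under the randomized Exponential Time Hypothesis.

The algorithm flips one sign at a time, as does Rohn's sign-accord algorithm [13]. Measuring a random walk against a hidden solution goes back to Papadimitriou [12] and Schöning [16], and the use of a second-order gain from a sign flip is borrowed from Bang's lemma [1]. The obstacle here is that the entries of the hidden solution have unknown magnitudes, which may differ exponentially. We overcome it by discounting each index according to how often it has been flipped.

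## 2 Search for extreme instances

All input data are rational, and *size* means binary length. Absolute values of vectors are taken entrywise. We use the fact that a linear system can be decided in polynomial time, and a solution of polynomial size found if one exists [15].

An *interval system* consists of linear equations and inequalities in variables that are either non-negative or free. Each coefficient, including the right-hand sides, has a nominal value and a non-negative *rate*. A *$\delta$-instance* arises by moving each coefficient, independently of the others, by at most $\delta$ times its rate.

**Theorem 1.** *Let an interval system, a rational $\delta\ge 0$ and positive integers $K,s$ be given.*

1. *(Solvability) Let $k$ be the number of free variables. There is a randomized algorithm, running in time $2^{O(k/K)}\operatorname{poly}(\text{size},s)$, that returns a solvable $K\delta$-instance or reports failure. If some $\delta$-instance is solvable, it fails with probability at most $2^{-s}$.*
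2. *(Unsolvability) The same holds with "unsolvable" in place of "solvable", where $k$ is now the number of equations.*

We first describe the algorithm for part 1. Let $v=(x,y)$, where $x$ collects the non-negative variables and $y\in\mathbb R^k$ the free ones. Consider a row with nominal data $a^0,b^0$ and rates $a^\Delta,b^\Delta$. Over all $\delta$-instances, its residual $a^Tv-b$ fills the interval with midpoint $(a^0)^Tv-b^0$ and radius $\delta((a^\Delta)^T|v|+b^\Delta)$.

This gives the Oettli–Prager and Gerlach characterization; see [2, 8]. The vector $v$ solves some $\delta$-instance if and only if

$$Mx+Ny-R|y|\le h,\quad x\ge 0. \tag{1}$$

Here each inequality contributes one row, each equation contributes two, and $R\ge0$ is $\delta$ times the matrix of rates of the free variables. An instance solved by $v$ is easily computed row by row.

For a sign vector $\sigma\in\{\pm1\}^k$, consider the linear system

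$$Mx+\bigl(N-KR\operatorname{diag}(\sigma)\bigr)y\le h,\quad x\ge0. \tag{2}$$

Since $\operatorname{diag}(\sigma)y\le|y|$, every solution of (2) solves some $K\delta$-instance. If (2) has no solution, Farkas' lemma provides a vector $p$ with

$$p\ge0,\quad p^TM\ge0,\quad p^TN=Kp^TR\operatorname{diag}(\sigma),\quad p^Th=-1. \tag{3}$$

Assume $k\ge1$ and $K\ge10$, and put $\gamma:=1/K$ and $\beta:=1+2\gamma$.

**The walk.** Start with $\sigma:=(1,\dots,1)$ and counters $r_1=\dots=r_k:=0$. Repeat the following steps $T$ times, and then report failure.

1. If (2) is solvable, return a solution and stop.
2. Otherwise compute $p$ satisfying (3) and put $w:=R^Tp\ge0$. If $w=0$, report failure and stop.
3. Choose an index $j$ with probability proportional to $w_j\beta^{-r_j}$. Put $\sigma_j:=-\sigma_j$ and $r_j:=r_j+1$.

The analysis rests on one function of a real variable. What matters is that its maximum exceeds one only by $O(\gamma)$.

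**Lemma 1.** *Let $0<\gamma\le 1/10$ and $\beta=1+2\gamma$. There is a function $g:\mathbb R\to[0,e^{3\gamma}]$ such that*

*(a) $g(z)\ge e^{-1.1|z|}$ for $|z|\le1$, and $g(z)=0$ for $|z|>2$;*

*(b) $g(-\beta z)\ge g(z)\,(1+\gamma|z|-z)$ for every real $z$.*

Proof. Put $\omega:=4\gamma+2\gamma^2$ and

$$\varphi(z):=\frac1{\beta^2-1}\int_0^z\max\Bigl(\omega-\frac t{\beta^2},\,0\Bigr)\,dt\qquad(z\ge0).$$

Define $g(z):=e^{\varphi(z)}$ for $0\le z\le2$ and $g(z):=0$ for $z>2$. For negative arguments put

$$g(z):=\frac{g(\beta|z|)}{1+(1+\gamma)|z|}\qquad(z<0).$$

We have

$$0\le\varphi(z)\le\frac{\beta^2\omega^2}{2(\beta^2-1)}=\gamma\cdot\frac{\beta^2}{1+\gamma}\cdot\frac{(2+\gamma)^2}{2}\le\gamma\cdot1.31\cdot2.21<3\gamma.$$

Hence $0\le g\le e^{3\gamma}$. Since $g\ge1$ on $[0,2]$ and $1<\beta\le1.2$, property (a) follows.

For $z\le0$, property (b) holds with equality by definition. For $z>0$ it is equivalent to $g(\beta^2z)\ge g(z)q(z)$, where

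$$q(z):=\bigl(1-(1-\gamma)z\bigr)\bigl(1+(1+\gamma)\beta z\bigr)=1+\omega z-(1-\gamma^2)\beta z^2\le1+z(\omega-z).$$

If $\beta^2z>2$, then $z>2/1.44>1/(1-\gamma)$. So $q(z)<0$ and the inequality is trivial.

Otherwise both $z$ and $\beta^2z$ lie in $[0,2]$. The integrand defining $\varphi$ is non-increasing, so we may bound it on $[z,\beta^2z]$ by its value at the right endpoint. This gives $\varphi(\beta^2z)-\varphi(z)\ge z(\omega-z)$, and therefore

$$g(\beta^2z)\ge g(z)e^{z(\omega-z)}\ge g(z)q(z).\qquad\square$$

**Lemma 2.** *Let $H\ge1$. Suppose that (1) has a solution $(x^*,y^*)$ with all $|y^*_j|\le H$, and that every vector $w$ computed in step 2 satisfies $\sum_jw_j\le H$. Let $\nu$ be an integer with $\beta^\nu>12kKH^2$, and put $T:=k\nu$. Then the walk returns a solution with probability at least $0.57\,e^{-3k/K}$.*

Proof. Suppose that (2) is unsolvable for the current $\sigma$. Multiply (1) at $(x^*,y^*)$ by $p^T$, use (3), and divide by $K$. We get

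$$\sum_jw_j\bigl(\gamma|y_j^*|-\sigma_jy_j^*\bigr)\ge\gamma.$$

In particular $w\neq0$, so the walk never stops in step 2.

We move the small entries of $y^*$ away from zero. Put $\tau:=\gamma/(3H)$. Let $\tilde y_j:=y_j^*$ if $|y_j^*|\ge\tau$, and $\tilde y_j:=\tau$ otherwise. This changes the sum above by at most $2(1+\gamma)\tau H<\gamma$. Thus $\tau\le|\tilde y_j|\le H$ for all $j$, and whenever the walk reaches step 3,

$$\sum_jw_j\bigl(\gamma|\tilde y_j|-\sigma_j\tilde y_j\bigr)\ge0. \tag{4}$$

To a state $(\sigma,r)$ of the walk we assign

$$z_j:=\frac{\beta^{r_j}\sigma_j\tilde y_j}{2kH},\qquad\Phi:=\prod_{j=1}^kg(z_j).$$

Step 3 chooses $j$ with probability $\pi_j=w_j\beta^{-r_j}/Z$, where $Z>0$ is the normalizing constant. It replaces $z_j$ by $-\beta z_j$ and leaves the other coordinates unchanged. By Lemma 1(b) and (4), the conditional expectation of the next value of $\Phi$ is at least

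$$\Phi\sum_j\pi_j\bigl(1+\gamma|z_j|-z_j\bigr)=\Phi\Bigl(1+\frac1{2kHZ}\sum_jw_j\bigl(\gamma|\tilde y_j|-\sigma_j\tilde y_j\bigr)\Bigr)\ge\Phi.$$

The walk makes a bounded number of steps. Hence the expected final value of $\Phi$ is at least its initial value. Initially $|z_j|\le1/(2k)$, so by Lemma 1(a) the initial value is at least $e^{-0.55}>0.57$.

If the walk fails, it has made $k\nu$ flips, so $r_j\ge\nu$ for some $j$. Then $|z_j|\ge\beta^\nu/(6kKH^2)>2$, and the final value of $\Phi$ is zero. If the walk succeeds, the final value is at most $e^{3\gamma k}$. Therefore

$$0.57\le e^{3\gamma k}\Pr(\text{success}).\qquad\square$$

Proof of Theorem 1. 1. (Solvability) If $k=0$ or $K<10$, we solve (2) for all $2^k\le e^{7k/K}$ sign vectors. The sign vector of any solution of (1) makes (2) solvable.

Now let $k\ge1$ and $K\ge10$. Decreasing $K$ only strengthens the output, so we may assume $K\le\max(k,10)$.

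Within each orthant, (1) is a linear system. The sizes of these systems, and of the systems (3), are polynomially bounded uniformly in $\sigma$. So we can compute a number $H$ of polynomial size that satisfies the assumptions of Lemma 2 whenever (1) is solvable. Then we can take $T=O(kK\log(kKH))$, and one walk takes polynomial time.

With polynomially many fair coins, each choice in step 3 can be simulated within total variation distance $2^{-k}/(20T)$. The success probability remains at least $\frac12e^{-3k/K}$. Consequently $\lceil2se^{3k/K}\rceil$ independent walks all fail with probability at most $e^{-s}$.

2. (Unsolvability) Write an instance as $Cv\le c$, $Dv=d$, with $v_j\ge0$ for $j\notin J$. By Farkas' lemma, it is unsolvable if and only if the system

$$\begin{gathered}(C^Tu+D^Tq)_j\ge0\ \ (j\notin J),\qquad(C^Tu+D^Tq)_j=0\ \ (j\in J),\\ c^Tu+d^Tq\le-1,\qquad u\ge0\end{gathered} \tag{5}$$

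is solvable. Every original coefficient occurs in (5) exactly once. So (5) is an interval system whose instances correspond to those of the original one. Its free variables are the $k$ entries of $q$, and part 1 applies. □

Note that only one side of the answer is probabilistic. A returned instance comes with a solution, or with a Farkas certificate, that can be verified exactly.

## 3 Enclosing the range of optimal values

Consider the generalized linear fractional program

$$f:=\inf\ \lambda\quad\text{subject to}\quad Ax\le\lambda Bx,\ \ Cx\le c,\ \ Dx=d,\ \ x_j\ge0\ (j\notin J). \tag{6}$$

All entries of $A,B,C,D,c,d$ have nominal values and rates, and $\delta$-instances are defined as before. The values $f=\pm\infty$ are allowed. From now on, $k$ is the largest of $|J|$, the number of equations, and $2$. The setting of [6] has no equations and $J=\emptyset$.

We keep the assumption of [6] on the denominators. We say that (A1) *holds at $\delta$* if the following is true.

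(A1) In every $\delta$-instance, the constraints $Cx\le c$, $Dx=d$, $x_j\ge0$ $(j\notin J)$ imply $Bx\ge0$.

We take (A1) as a property of the model and do not test it. It holds, for example, when $J=\emptyset$ and $B$ stays non-negative. It holds at every $\delta$ for linear programs. These take the form (6) with the objective as the only row of $A$, and with an exact denominator $x_0$ restricted by $1\le x_0\le1$.

**Lemma 3.** *Let $\delta\ge0$ and $t$ be rational, and let (A1) hold at $K\delta$. In randomized time $2^{O(k/K)}\operatorname{poly}(\text{size},s)$ we can return a $K\delta$-instance with $f<t$ or report failure. If some $\delta$-instance has $f<t$, failure has probability at most $2^{-s}$. The same is true for the condition $f>t$.*

Proof. Let $S(\lambda)$ be the constraint system of (6) with $\lambda$ fixed. It is an interval system in which $A-\lambda B$ has the rates $A^\Delta+|\lambda|B^\Delta$. From each of its instances we easily recover an instance of (6). By (A1), solvability of $S(\lambda)$ in a given instance persists as $\lambda$ increases.

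Consider the statement "$S(\lambda)$ is solvable in some $\delta$-instance". It holds if and only if one of the systems (2), taken with $K=1$, is solvable. The entries of these systems are affine in $\lambda$ on each side of zero.

Solvability of a linear system depends only on the signs of the minors of its augmented matrix. Here these minors are polynomials in $\lambda-t$ with coefficients of polynomial size. By Cauchy's bound, we can compute a rational $\eta>0$ of polynomial size that is smaller than the modulus of every non-zero root of every such non-zero polynomial. If $t\ne0$, we also take $\eta<|t|$.

The truth of the statement is then constant on $[t-\eta,t)$ and on $(t,t+\eta]$. Using (5), we arrange the same for the statement "$S(\lambda)$ is unsolvable in some $\delta$-instance".

If some $\delta$-instance has $f<t$, its system $S(\lambda)$ is solvable for all $\lambda$ slightly below $t$. Hence $S(t-\eta)$ is solvable in some $\delta$-instance. We apply part 1 of Theorem 1 to $S(t-\eta)$. Any returned instance has $f\le t-\eta$.

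If some $\delta$-instance has $f>t$, then similarly $S(t+\eta)$ is unsolvable in some $\delta$-instance. We apply part 2 of Theorem 1 to $S(t+\eta)$. By (A1), any returned instance has $f\ge t+\eta$. □

Fix a rational search interval $[a,b]$. Let $\underline f(\delta)$ and $\overline f(\delta)$ be the infimum and the supremum of $f$ over all $\delta$-instances. A value outside $[a,b]$ is replaced by the nearer endpoint.

**Theorem 2.** *Let (A1) hold at $K\delta$ and let $0<\varepsilon<1$. In randomized time $2^{O(k/K)}\operatorname{poly}(\text{size},s,\log\frac1\varepsilon)$ we can compute numbers $f_1,f_2$ that satisfy, with probability at least $1-2^{-s}$,*

$$\underline f(K\delta)-\varepsilon\le f_1\le\underline f(\delta),\qquad\overline f(\delta)\le f_2\le\overline f(K\delta)+\varepsilon.$$

Proof. We maintain numbers $t_1\le\underline f(\delta)$ and $t_2\ge\underline f(K\delta)$, starting from $t_1=a$ and $t_2=b$. Apply Lemma 3 with the condition $f<t$ at their midpoint $t$. If an instance is returned, put $t_2:=t$; otherwise put $t_1:=t$. When $t_2-t_1\le\varepsilon$, output $f_1:=t_1$.

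Both inequalities are preserved unless some call fails wrongly. There are polynomially many calls, so a logarithmic increase of $s$ covers all of them. The number $f_2$ is obtained symmetrically. □

## 4 Approximate tolerances

Let $[f_L,f_U]$ be a rational interval containing the nominal optimal value of (6). A tolerance $\delta$ is *admissible* if every $\delta$-instance has $f\in[f_L,f_U]$. Fix $\bar\delta>0$ at which (A1) holds. The *maximal tolerance* $\delta^*$ is the supremum of the admissible tolerances in $[0,\bar\delta]$.

**Theorem 3.** *Let (A1) hold at $\bar\delta$, let $K,s$ be positive integers, and let $0<\varepsilon<1$. In randomized time $2^{O(k/K)}\operatorname{poly}(\text{size},s,\log\frac1\varepsilon)$ we can compute $\hat\delta\in[0,\bar\delta]$ such that*

$$\delta^*\le K\hat\delta+\varepsilon,$$

*and $\hat\delta$ is admissible with probability at least $1-2^{-s}$. For $K=\lceil k/\log_2k\rceil$ the running time is polynomial.*

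Proof. We maintain an admissible $\delta_1$ and a number $\delta_2$ with $\delta^*\le K\delta_2$, starting from $\delta_1=0$ and $\delta_2=\bar\delta/K$. At their midpoint $\delta$, apply Lemma 3 with the conditions $f<f_L$ and $f>f_U$.

If either call returns an instance, then $K\delta$ is certainly not admissible, and we put $\delta_2:=\delta$. Otherwise we put $\delta_1:=\delta$, which is admissible unless a call has failed wrongly. When $K(\delta_2-\delta_1)\le\varepsilon$, output $\hat\delta:=\delta_1$. The error probability is bounded as in Theorem 2. □

We now show that the exponent has the right order. The *randomized Exponential Time Hypothesis* states that no randomized algorithm decides 3-SAT on $n$ variables in time $2^{o(n)}$ with error probability at most $1/3$; cf. [11]. *Percentage rates* are the absolute values of the nominal coefficients.

**Theorem 4.** *Assume the randomized Exponential Time Hypothesis. Let $K(k)=o(k/\log k)$ be a non-decreasing, polynomial-time computable function with positive integer values. Then no randomized algorithm running in time $2^{o(k/K(k))}\operatorname{poly}(\text{size})$ finds, with probability at least $2/3$, an admissible $\hat\delta$ such that $\delta^*\le K(k)\hat\delta+\frac1{100}$.*

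*This holds already for linear programs with coefficients in $\{0,\pm1,\pm2\}$ and percentage rates. It holds both for inequalities with free variables and for equations with non-negative variables.*

Proof. Take a 3-SAT formula on $n$ variables. By adding a constant number of variables, we may assume that each clause contains three distinct ones.

Let $k$ be the least integer $k\ge2$ with $k\ge23nK(k)$. By minimality, $(k-1)/K(k-1)<23n$. The assumptions on $K$ then give $k/K(k)=O(n)$ and $\log k=o(n)$. Write $K:=K(k)$ and $L:=20K$.

For a clause $Q$, let $\ell_Q(x)$ be the sum of $x_i$ over its positive literals and of $-x_i$ over its negative literals. Consider the following linear program in free variables:

$$\begin{aligned}\min\ -u\quad\text{subject to}\quad&2x_i+u\le y_{i,0}\le y_{i,1}\le\dots\le y_{i,L}\le2x_i-u&&(i=1,\dots,n),\\&\ell_Q(x)+u\ge0&&(\text{all clauses }Q),\\&u\le1.\end{aligned} \tag{7}$$

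It has $n(L+2)+1\le23nK\le k$ variables, and we add unused ones to reach exactly $k$. We take percentage rates, $[f_L,f_U]=[-\frac12,\frac12]$ and $\bar\delta=\frac1{10}$.

Every $\bar\delta$-instance is bounded and has the feasible point zero. The nominal constraints force $u\le0$, so the nominal optimal value is zero.

Suppose that the formula is satisfiable. Let $x\in\{\pm1\}^n$ be a satisfying assignment and put $u:=1$. The clause constraints then hold. Put

$$y_{i,l}:=3^{1-l/L}\ \text{ if }x_i=1,\qquad y_{i,l}:=-3^{l/L}\ \text{ if }x_i=-1.$$

The first and the last inequality of each chain hold with equality. For $\delta=1/L$ we have $\frac{1+\delta}{1-\delta}\ge e^{2\delta}>3^{1/L}$. Hence each inequality $y_{i,l-1}\le y_{i,l}$ becomes true after its two coefficients are multiplied by suitable factors $1\pm\delta$. This $\delta$-instance has optimal value $-1$, so every admissible tolerance is smaller than $1/(20K)$.

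Suppose now that the formula is unsatisfiable, and that some $\frac1{10}$-instance has a feasible point with $u>0$. Fix $i$. If the perturbed form of $2x_i+u$ is non-positive, then $x_i\le-\frac9{22}u$. Otherwise $y_{i,0}>0$. Positivity propagates along the chain, so the perturbed form of $2x_i-u$ is positive and $x_i\ge\frac9{22}u$.

The signs of the $x_i$ define an assignment, which falsifies some clause $Q$. The perturbed form of $\ell_Q(x)+u$ is then at most

$$\Bigl(-3\cdot\frac9{10}\cdot\frac9{22}+\frac{11}{10}\Bigr)u=-\frac{u}{220}<0,$$

a contradiction. So all $\frac1{10}$-instances have optimal value zero, and $\delta^*=\frac1{10}$.

A correct output therefore satisfies $\hat\delta<0.05/K$ in the satisfiable case and $\hat\delta\ge0.09/K$ in the unsatisfiable case. The program (7) is constructed in time $\operatorname{poly}(k)=2^{o(n)}$. The supposed algorithm would thus decide 3-SAT in time $2^{o(n)}$.

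Finally, the dual of (7) has $k$ equations and non-negative variables. Its $\bar\delta$-instances are exactly the duals of those of (7), and they have the same optimal values. This proves the claim for the second form. □

Note that Theorem 4 excludes, in particular, a polynomial-time algorithm with any such factor $o(k/\log k)$. So under the hypothesis, the polynomial-time factor of Theorem 3 has the best possible order.

The method also applies to square matrices. A matrix $A$ of order $n$ is singular if and only if $Ax=0$, $x_j=1$ is solvable for some $j$. Theorem 1 and the bisection above therefore approximate the componentwise distance to singularity, in the sense of Theorem 3, within $O(n/\log n)$ in randomized polynomial time. The bounds of [14, 18] have a factor of order $n$, but they are deterministic. We do not know whether the walk can be derandomized within the same time bound.

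**Example 1.** Consider a von Neumann growth model, cf. [5, 6], with three sectors and one freely disposable good. Sector 1 also emits two by-products that cannot be thrown away. Sectors 2 and 3 must process them within the same period. The model is

$$\max\ \lambda\quad\text{subject to}\quad\lambda(x_1+x_2+x_3)\le x_1+3x_3,\ \ x_1-x_2=0,\ \ x_1-x_3=0,\ \ x_1\ge1,\ \ x\ge0.$$

It takes the form (6) after a change of the sign of $\lambda$. The nominal growth rate is $4/3$. We give percentage rates to the four non-zero coefficients of the equations and require a growth rate of at least one.

At $\lambda=1$ the first constraint reads $x_2\le2x_3$. For $\delta<1$, the ratios $x_2/x_1$ and $x_3/x_1$ range independently over $[1/\rho,\rho]$, where $\rho=\frac{1+\delta}{1-\delta}$. So $\delta$ is admissible exactly when $\rho^2\le2$, and $\delta^*=3-2\sqrt2\approx17.2\%$.

The critical instance makes $x_2/x_1$ large and $x_3/x_1$ small, because the first by-product is a burden and the second a benefit. Accordingly, the multipliers $q_1,q_2$ in (5) have the signs $(+,-)$. These are the signs that the walk searches for.

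Here there are only four sign vectors. With $200$ balance equations there are $2^{200}$, whereas one test of Theorem 1 with failure probability at most $\frac12$ needs fewer than $3.3\cdot10^5$ walks for $K=50$, and $41$ walks for $K=200$.
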